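\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\eff}{eff}

\begin{document}

\title{Matroids and the limits of block coordinate descent for Bayes $A_K$-optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sagnol and Pauwels rewrote the Bayes $A_K$-optimal design problem as a squared group lasso. They proved, without a rate, that exact block coordinate descent solves it, although the penalty is nonsmooth and nonseparable. We determine how far this extends when the $m$ design weights lie in a down-closed polytope $W$. The worst limiting efficiency of the method, over all regression models, equals a locality gap of linear optimization over $W$. It follows that the method solves every model if and only if no edge of $W$ adds more than one point to the support. For $0/1$ polytopes, this characterizes matroids. On an intersection of $p\geq2$ polymatroids, a point that cannot be improved by changing $q$ blocks has efficiency at least $1/(p-1+1/q)$, and this is best possible. On a single polymatroid, $O(m(1+\kappa)(1/\eps+\log(2+\kappa)))$ passes from zero give relative error $\eps$, where $\kappa$ is a signal-to-noise ratio. For $m\geq6$, $\kappa\geq2$ and small $\eps$, the cyclic order can require $\Omega(m\kappa/\eps)$ passes, already on the simplex and with four parameters.
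\end{abstract}

\section{Introduction}

This article is about the constrained design problem
\begin{equation}\label{eq:design}
\rho:=\min_{w\in W}\ \Phi(w),\qquad
\Phi(w):=\trace K^T\Big(\Sigma^{-1}+\frac{1}{\sigma_N^2}\sum_{i=1}^m w_i a_ia_i^T\Big)^{-1}K .
\end{equation}
The vectors $a_i\in\R^n$ are the regressors of $m$ candidate trials, $\Sigma$ is the prior covariance of the parameter $\theta$, and $\sigma_N^2$ is the noise variance divided by the sample size. The matrix $K\in\R^{n\times r}$ specifies the quantity $K^T\theta$ to be estimated. The feasible set is $W=\{w\geq0: Cw\leq b\}$, where $C\geq0$ records the resources consumed by each trial. Such constraints cover bounds on replications, quotas on strata, and limits on the use of each level of a factor \cite{CT80,HBF16}.

For the single constraint $\sum_iw_i\leq1$, Sagnol and Pauwels \cite{SP19} eliminated the weights from \eqref{eq:design}. They obtained a least squares problem in a matrix $X=[x_1,\dots,x_m]$, penalized by $(\sum_i\|x_i\|)^2$. Screening rules and a homotopy method were later derived from this formulation \cite{SP23}. Among the new algorithms tested in \cite{SP19}, the fastest was alternating block coordinate descent (ABCD), which minimizes exactly over one column at a time. Its convergence \cite[Proposition 4.2]{SP19} rests on the fact that the subdifferential of the penalty is a Cartesian product, and comes with no rate. That paper closes by asking about constraints on the weights.

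Coordinate descent on nonsmooth functions is well understood when the nonsmooth part is separable. See \cite{Tse01} for convergence and \cite{RT14,SH15,HWRL17} for rates; slow quadratic examples for the cyclic order are given in \cite{SY21}. Apart from \cite{SP19}, the closest nonseparable result we know is due to Campbell and Allen \cite{CA17}. They prove convergence of coordinate descent for the exclusive lasso penalty, which in our terms corresponds to quotas on disjoint strata.

\paragraph{Contribution and Organization.}
The weights can be eliminated for every $W$, as we recall in Section~\ref{sec:reform}, and Section~\ref{sec:convex} studies the resulting penalty. What depends on $W$ is whether the algorithm survives. Our main contribution, in Section~\ref{sec:bcd}, is a formula for its worst-case efficiency on each $W$. The worst case occurs from the initialization $X=0$ used in \cite{SP19}. We deduce that ABCD solves all models exactly when no edge of $W$ opens more than one new design point. This is also exactly when the subdifferentials are Cartesian products, so the sufficient condition of \cite{SP19} is necessary. If $W$ has $0/1$ vertices, the condition says that $W$ comes from a matroid. We also find the sharp efficiency guarantee under $p$ polymatroid constraints when $q$ columns may be changed together. With marginal constraints on two factors, ABCD can already lose half of the efficiency.

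Section~\ref{sec:rate} gives a rate for a class of polytopes that contains all polymatroids, with a constant that does not depend on the polytope. To our knowledge this rate is new even on the simplex. We then show that its leading term cannot be improved for the cyclic algorithm of \cite{SP19}. Throughout, block minimizations are exact and we count updates, not arithmetic operations.

\section{Problem Reformulation}\label{sec:reform}

\subsection{Designs under resource constraints}

Replacing $a_i$ by $\Sigma^{1/2}a_i/\sigma_N$ and $K$ by $\Sigma^{1/2}K$, we assume that $\Sigma=I$ and $\sigma_N=1$. This only rescales the iterates of ABCD. A \emph{model} is a pair $(A,K)$, with $n$ and $r$ arbitrary, where $A=[a_1,\dots,a_m]^T$ has no zero row and $K\neq0$. The efficiency of $w\in W$ is $\eff(w)=\rho/\Phi(w)$.

We write $\ee_i$ for the unit vectors, and $\vee,\wedge$ for the coordinatewise maximum and minimum. For $T\subseteq[m]$, the vector $d_T$ agrees with $d$ on $T$ and vanishes elsewhere. A function $\phi$ is \emph{submodular} if $\phi(d\vee d')+\phi(d\wedge d')\leq\phi(d)+\phi(d')$, and \emph{supermodular} if $-\phi$ is submodular.

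The set $W$ is always a \emph{resource polytope}. This means a full-dimensional polytope in $\R^m_+$ which is down-closed: $0\leq v\leq w\in W$ implies $v\in W$. Its support function $h(d)=\max_{v\in W}d^Tv$ is nondecreasing. For $d\geq0$, $h(d_T)$ is the maximum of $d^Tv$ over the face
$$W_T=\{v\in W:\supp v\subseteq T\}.$$

Following \cite{FMTK04}, we call $W$ \emph{polybasic} if the direction of each edge has at most two nonzero coordinates. Polymatroids are polybasic, since their edges are parallel to vectors $\ee_i$ or $\ee_i-\ee_j$ \cite{Top84}. An example is a total budget combined with upper bounds on the weights and with quotas on strata that are nested or disjoint.

Let $q\geq1$. A pair $(w,d)\in W\times\R^m_+$, with $S=\supp w$, is \emph{$q$-locally optimal} if
\begin{equation}\label{eq:local}
h(d_{S\cup T})=d^Tw\qquad\text{for all }T\subseteq[m]\text{ with }|T|\leq q.
\end{equation}
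In words, the linear objective $d$ cannot be improved by opening $q$ new points, even if all weights are readjusted. The \emph{locality gap} of $W$ is
$$
\gamma_q(W):=\inf\Big\{\frac{d^Tw}{h(d)}:\ (w,d)\text{ is $q$-locally optimal},\ d\neq0\Big\}.
$$
It lies in $[1/m,1]$, because $h(d)\leq\sum_jh(d_{\{j\}})$. It does not involve the model.

\subsection{Elimination of the weights}

For $X\in\R^{r\times m}$, let $|X|=(\|x_1\|,\dots,\|x_m\|)$ and $\supp X=\supp|X|$. Set
$$
f(X)=\|XA-K^T\|_F^2,\qquad Y(X)=-\tfrac12\nabla f(X)=(K^T-XA)A^T .
$$
The reformulation of \cite{SP19} is based on the ridge regression identity
\begin{equation}\label{eq:ridge}
\Phi(w)=\min\Big\{f(X)+\sum_{i\in\supp w}\frac{\|x_i\|^2}{w_i}:\ \supp X\subseteq\supp w\Big\},
\end{equation}
which holds for all $w\geq0$. Minimizing over $w$ first leads to
\begin{equation}\label{eq:g}
g(X):=\min_{w\in W}\sum_{i\in\supp X}\frac{\|x_i\|^2}{w_i},\qquad F:=f+g .
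\end{equation}
By strict convexity and down-closedness, exactly one minimizer in \eqref{eq:g} has the same support as $X$. We denote it by $w(X)$. On the simplex $\{w\geq0:\sum_iw_i\leq1\}$, one recovers $g(X)=(\sum_i\|x_i\|)^2$ and $w_i(X)\propto\|x_i\|$.

\begin{proposition}\label{prop:reform}
We have $\min F=\rho$. For every $X$, with $w=w(X)$ and $Y=Y(X)$,
\begin{equation}\label{eq:sandwich}
F(X)-\sum_{i\in\supp X}w_i\Big\|y_i-\frac{x_i}{w_i}\Big\|^2\ \leq\ \Phi(w)\ \leq\ F(X).
\end{equation}
\end{proposition}
\begin{proof}
The first claim and the upper bound follow from \eqref{eq:ridge}. Now add a vector $t_i$ to each nonzero column $x_i$. By convexity of $f$, the objective of \eqref{eq:ridge} becomes at least
$F(X)+\sum_i\big(2\ip{x_i/w_i-y_i}{t_i}+\|t_i\|^2/w_i\big)$.
Minimizing over the $t_i$ gives the lower bound.
\end{proof}

Penalties of the form \eqref{eq:g} are familiar in structured sparsity \cite{BJMO12,OB12}, and we do not regard this reformulation as new. When $W$ has $0/1$ vertices, $g$ is the square of a latent group lasso norm \cite{JOV09}, whose groups are the supports of the vertices. Uniform matroids give the squared $k$-support norm \cite{AFS12}, and partition matroids with unit quotas give the exclusive lasso.

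\section{Convex analysis of the constrained penalty}\label{sec:convex}

For $u\in\R^m_+$, put $H(u)=h(u_1^2,\dots,u_m^2)$. The first lemma is the standard duality for penalties such as \eqref{eq:g}. We include a proof because we need the equality case.

\begin{lemma}[Duality]\label{lem:dual}
The function $\Omega=\sqrt g$ is a norm, with dual norm $\Omega^*(Z)=\sqrt{H(|Z|)}$, and
\begin{equation}\label{eq:dual}
g(X)=\max_Z\ 2\ip ZX-H(|Z|).
\end{equation}
Let $w=w(X)$. Then $2Z\in\partial g(X)$ if and only if $Z$ attains this maximum, if and only if
\begin{equation}\label{eq:subgrad}
x_i=w_iz_i\ \text{ for all }i,\qquad H(|Z|)=\sum_iw_i\|z_i\|^2 .
\end{equation}
In that case $\ip ZX=H(|Z|)=g(X)$.
\end{lemma}
\begin{proof}
Let $S=\supp X$. For every $Z$,
$$
g(X)-2\ip ZX+H(|Z|)=\sum_{i\in S}w_i\Big\|z_i-\frac{x_i}{w_i}\Big\|^2+\Big(H(|Z|)-\sum_iw_i\|z_i\|^2\Big).
$$
Both terms are nonnegative, and both vanish exactly when \eqref{eq:subgrad} holds. Take $z_i=x_i/w_i$ on $S$ and $z_i=0$ elsewhere. The second condition in \eqref{eq:subgrad} is then the first order optimality condition for $w$ in \eqref{eq:g}. This proves \eqref{eq:dual}.

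The function $\Omega^*$ is a maximum of seminorms, and it is a norm because $W$ contains a positive vector. By \eqref{eq:dual}, $g/2$ is the conjugate of $(\Omega^*)^2/2$, so $\Omega$ is the norm dual to $\Omega^*$. The description of $\partial g$ follows from \cite[Theorem 23.5]{Roc70}, and the last claim from \eqref{eq:subgrad}.
\end{proof}

Call $X$ \emph{$q$-stationary} if $F(X)$ cannot be decreased by changing at most $q$ columns.

\begin{lemma}[Stationary points]\label{lem:stat}
Let $X,Y\in\R^{r\times m}$, $w=w(X)$ and $d_i=\|y_i\|^2$. The following are equivalent:
\begin{itemize}
\item[(a)] for each $T$ with $|T|\leq q$, some element of $\partial g(X)$ agrees with $2Y$ on the columns in $T$;
\item[(b)] $x_i=w_iy_i$ for all $i$, and $(w,d)$ is $q$-locally optimal.
\end{itemize}
For $Y=Y(X)$, they hold if and only if $X$ is $q$-stationary, and then $\Phi(w)=F(X)$.
\end{lemma}
\begin{proof}
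Let $S=\supp X$ and assume (a). Taking singletons for $T$ and using \eqref{eq:subgrad} gives $x_i=w_iy_i$ for all $i$. So the subgradient $2Z$ attached to $T$ agrees with $2Y$ on $S\cup T$, and
$$d^Tw\leq h(d_{S\cup T})\leq H(|Z|)=d^Tw.$$
Conversely, under (b), the matrix equal to $Y$ on $S\cup T$ and to zero elsewhere satisfies \eqref{eq:subgrad}.

Since $g$ is finite and convex, its subdifferential with respect to the columns in $T$ is the projection of $\partial g(X)$ \cite[Theorem 23.9]{Roc70}. Hence (a) with $Y=Y(X)$ is $q$-stationarity. The last claim follows from \eqref{eq:sandwich}.
\end{proof}

Every $q$-locally optimal pair $(w,d)$ is essentially of this form. Indeed, set $w_i=0$ wherever $d_i=0$, which changes neither side of \eqref{eq:local}. Then, with $r=1$, define
\begin{equation}\label{eq:realize}
y_i=\sqrt{d_i},\qquad x_i=w_iy_i .
\end{equation}
Condition \eqref{eq:local} with $T=\emptyset$ is the optimality condition for $w$ in \eqref{eq:g}. So $w(X)=w$ and $g(X)=d^Tw$.

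The next two lemmas concern polybasic polytopes. The link with submodular support functions is due to \cite{FMTK04}, and the monotonicity argument is that of Topkis \cite{Top78}. We prove the versions we use.

\begin{lemma}[Submodularity]\label{lem:submod}
If $W$ is polybasic, then $h$ is submodular. If $h$ is submodular on $\R^m_+$, then for each $w\in W$ the cone $N(w)=\{e\geq0:h(e)=e^Tw\}$ is closed under $\vee$ and $\wedge$.
\end{lemma}
\begin{proof}
No edge joins $v$ to $v+\alpha\ee_i+\beta\ee_j$ with $i\neq j$ and $\alpha,\beta>0$. Otherwise its midpoint would also be the midpoint of $v+\alpha\ee_i$ and $v+\beta\ee_j$, which lie in $W$ but not on the edge. So along an edge at most one coordinate increases.

On almost every line $t\mapsto d+t\ee_j$, the face of $W$ on which $d+t\ee_j$ is maximized is a vertex, except at finitely many $t$ where it is an edge. That vertex is $\nabla h(d+t\ee_j)$. When $t$ increases and the vertex changes, its $j$th coordinate increases, so its other coordinates do not. Thus $\partial_ih$ is nonincreasing on almost every such line, for $i\neq j$. By integration and continuity, $h(d+s\ee_i)-h(d)$ is nonincreasing in $d_j$ for all $s>0$. This is equivalent to submodularity.

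Finally, $N(w)$ is the zero set of the nonnegative submodular function $e\mapsto h(e)-e^Tw$.
\end{proof}

Write $g(X)=G(|X|)$. The function $G$ is convex and nondecreasing on $\R^m_+$.

\begin{lemma}[Monotone multipliers]\label{lem:mono}
Let $W$ be polybasic. Then $G$ is supermodular, and there is a nondecreasing map $u:\R^m_+\to\R^m_+$ with $u(\xi)^T\xi=H(u(\xi))=G(\xi)$. Moreover, if $2Z\in\partial g(X)$ and $\xi=|X|$, then
$$\|z_i\|\leq u_i(\xi)\quad\text{and}\quad\ip{z_i}{x_i}=u_i(\xi)\,\xi_i\qquad\text{for all }i.$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dual} with $r=1$, $G(\xi)$ is the maximum of $P(u,\xi)=2u^T\xi-H(u)$ over $u\geq0$. Let $U(\xi)$ be the compact set of maximizers. For $u\in U(\xi)$ and $u'\in U(\xi')$, the rearrangement inequality and the submodularity of $H$ give
$$P(u\vee u',\xi\vee\xi')+P(u\wedge u',\xi\wedge\xi')\geq G(\xi)+G(\xi').$$
Hence $G$ is supermodular. If $\xi\leq\xi'$, the two terms on the left are at most $G(\xi')$ and $G(\xi)$, so $u\vee u'\in U(\xi')$. The case $\xi=\xi'$ shows that $U(\xi)$ has a greatest element $u(\xi)$, and the general case shows that $u(\xi)\leq u(\xi')$. The other claims follow from Lemma~\ref{lem:dual}: we have $|Z|\in U(\xi)$, and every element of $U(\xi)$ has $i$th coordinate $\xi_i/w_i(X)$ when $\xi_i>0$.
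\end{proof}

\section{Block coordinate descent}\label{sec:bcd}

An \emph{update} of column $i$ replaces $x_i$ by the minimizer of $F$ with the other columns fixed. This minimizer is unique because $a_i\neq0$. It is a nonnegative multiple of $(K^T-\sum_{j\neq i}x_ja_j^T)a_i$, so an update is a one-dimensional convex problem. A \emph{pass} updates each column once, in an order that may change from pass to pass, and $X_k$ is the iterate after $k$ passes. The order is \emph{cyclic} if it never changes. On the simplex this is the algorithm ABCD of \cite{SP19}.

\subsection{The worst-case efficiency}

\begin{theorem}\label{thm:gap}
Let $W$ be a resource polytope and $q\geq1$.
\begin{itemize}
\item[(i)] In every model, every $q$-stationary $X$ satisfies $\eff(w(X))\geq\gamma_q(W)$.
\item[(ii)] For every model, starting point and choice of orders, $\lim_kF(X_k)\leq\rho/\gamma_1(W)$. In particular, $\liminf_k\eff(w(X_k))\geq\gamma_1(W)$.
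\item[(iii)] Let $\gamma_q(W)<\gamma'\leq1$. There are a model with $r=1$ and a cyclic order such that, from $X_0=0$, the iterate $X_1$ is $q$-stationary and $\eff(w(X_1))<\gamma'$. In particular, $X_k=X_1$ for all $k\geq1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $X^*$ minimize $F$, and set $\gamma=\gamma_q(W)$, $Y=Y(X)$ and $d_i=\|y_i\|^2$. By Lemma~\ref{lem:stat},
$$\ip YX=g(X)=d^Tw(X)\geq\gamma h(d).$$
Use \eqref{eq:dual} with $Z=\gamma Y$, and then the nonnegativity and convexity of $f$:
\begin{align*}
g(X^*)&\geq2\gamma\ip Y{X^*}-\gamma^2h(d)\geq2\gamma\ip Y{X^*}-\gamma g(X),\\
f(X^*)&\geq\gamma f(X^*)\geq\gamma f(X)-2\gamma\ip Y{X^*}+2\gamma g(X).
\end{align*}
Adding these gives $\rho\geq\gamma F(X)=\gamma\Phi(w(X))$.

(ii) We argue as in \cite{SP19}. An update that moves $x_i$ by $\Delta$ decreases $F$ by at least $\|a_i\|^2\|\Delta\|^2$, so the moves tend to zero. The iterates are bounded, so a subsequence of $(X_k)$ converges to some $X$. The intermediate iterates of the corresponding passes also converge to $X$. Optimality of a given column is a closed condition, hence $X$ is $1$-stationary. Now $F(X_k)$ decreases to $F(X)$, and (i) applies.

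(iii) Take a $q$-locally optimal pair with $d^Tw<\gamma'h(d)$. Scale $d$ so that $d^Tw=1$, and put $\vartheta=1/h(d)<\gamma'$. Define $x$ and $y$ as in \eqref{eq:realize}, so that $w(x)=w$ and $g(x)=y^Tx=1$. Let $v\in W$ satisfy $d^Tv=h(d)$, and set $x'_i=\vartheta v_iy_i$. Then $y^Tx'=1$, and using $v$ in \eqref{eq:g} gives $g(x')\leq\vartheta$.

Number the points so that $S=\supp x=\{1,\dots,s\}$, and visit them in the order $1,\dots,m$. Since $d^Tv>h(d_S)$, some $j>s$ has $x'_j>0$. For $\tau>0$, define a model in $\R\times\R^m$ by
$$a_i=(y_i/\tau,\ c_i),\qquad K=\sum_ix_ia_i+(\tau,0).$$
Here $c_i=\ee_i$ for $i\notin\{s,j\}$, and $c_s=\sum_{i<s}\beta_i\ee_i$ with numbers $\beta_i$ chosen below. The remaining vector $c_j$ is determined by $\sum_i(x_i-x'_i)c_i=0$. No $a_i$ is zero, as $y_s,y_j>0$.

Both $x$ and $x'$ have the residual $(\tau,0)$. Hence $Y(x)=y$, and Lemma~\ref{lem:stat} shows that $x$ is $q$-stationary with $\Phi(w)=\tau^2+1$. Also $\rho\leq F(x')\leq\tau^2+\vartheta$. Fix $\tau$ so small that $(\tau^2+\vartheta)/(\tau^2+1)<\gamma'$.

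It remains to steer the first pass to $x$. Let $x^{(i)}=(x_1,\dots,x_i,0,\dots,0)$ for $i\leq s$. By \eqref{eq:subgrad}, coordinate $i$ is optimal at $x^{(i)}$ if and only if
$$\frac{x_i}{w_i(x^{(i)})}=y_i+\sum_{i<l\leq s}x_l\,a_l^Ta_i .$$
This holds for $i=s$. For $i<s$, the right side equals $y_i+\tau^{-2}y_i\sum_{l>i}x_ly_l+x_s\beta_i$, while the left side does not depend on the model. Since $x_s>0$, we can solve for $\beta_i$. The first $s$ updates then produce $x^{(1)},\dots,x^{(s)}=x$, and no later update moves.
\end{proof}

\subsection{The constraints for which the method is exact}

\begin{theorem}\label{thm:edges}
A resource polytope has $\gamma_q(W)=1$ if and only if
\begin{equation}\label{eq:edge}
|\supp v\setminus\supp w|\leq q\quad\text{for all adjacent vertices }v,w\text{ of }W.
\end{equation}
For $q=1$, this is also equivalent to each of the following:
\begin{itemize}
\item[(a)] $F(X_k)\to\rho$ for every model, starting point and choice of orders;
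\item[(b)] for every $r$ and $X$, the set $\partial g(X)$ is the Cartesian product of its projections on the columns.
\end{itemize}
\end{theorem}
\begin{proof}
Assume \eqref{eq:edge}, and let $(w,d)$ be $q$-locally optimal with $S=\supp w$. Some vertex $v$ of $W_S$ has $d^Tv=h(d_S)=d^Tw$. Each neighbor of $v$ in $W$ lies in a face $W_{S\cup T}$ with $|T|\leq q$, so it is no better than $v$. A vertex with no better neighbor is optimal. Hence $h(d)=d^Tw$.

Conversely, let adjacent vertices $v,w$ violate \eqref{eq:edge}. By perturbing a linear function that exposes their edge, we find $c\in\R^m$ with $c^Tv>c^Tw>c^Tv'$ for all other vertices $v'$. Put $d=c\vee0$ and $S=\supp w$. Each face $W_{S\cup T}$ is down-closed, so $c$ and $d$ have the same maximum on it. If $|T|\leq q$, this face contains $w$ but not $v$, whence
$$d^Tw\leq h(d_{S\cup T})=c^Tw\leq d^Tw.$$
So $(w,d)$ is $q$-locally optimal, while $h(d)\geq c^Tv>d^Tw$. Thus $\gamma_q(W)<1$.

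Theorem~\ref{thm:gap} shows that $\gamma_1(W)=1$ is equivalent to (a). If $\gamma_1(W)=1$, condition (b) of Lemma~\ref{lem:stat} with $q=1$ implies that $Y$ satisfies \eqref{eq:subgrad}, which gives the product property. If $\gamma_1(W)<1$, apply \eqref{eq:realize} to a $1$-locally optimal pair with $d^Tw<h(d)$. Then $2Y$ belongs to the product but not to $\partial g(X)$.
\end{proof}

Suppose now that the experimenter lists the admissible sets of trials, and that $W$ consists of their mixtures. We obtain a counterpart of the characterization of matroids by the greedy algorithm \cite{Edm71}.

\begin{corollary}\label{cor:matroid}
Let $\mathcal I$ be a family of subsets of $[m]$ that contains the singletons and is closed under taking subsets. Let $W$ be the convex hull of the vectors $\mathbf 1_I$, $I\in\mathcal I$. Then ABCD solves every model, for all starting points and orders, if and only if $\mathcal I$ is a matroid.
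\end{corollary}
\begin{proof}
Every polybasic $W$ has $\gamma_1(W)=1$. Indeed, for a $1$-locally optimal pair, the vectors $d_{S\cup\{j\}}$ lie in $N(w)$, and so does their maximum $d$ by Lemma~\ref{lem:submod}. This covers matroids.

If $\mathcal I$ is not a matroid, there are $I,J\in\mathcal I$ with $|I|<|J|$ and $I\cup\{j\}\notin\mathcal I$ for all $j\in J\setminus I$. The pair $(\mathbf 1_I,\mathbf 1_{I\cup J})$ is then $1$-locally optimal, so $\gamma_1(W)\leq|I|/|J|<1$.
\end{proof}

Among general polytopes, \eqref{eq:edge} with $q=1$ is less restrictive. It holds for every simple resource polytope, since there an edge leaves only one facet. But it may be lost once part of the resources has been spent. For $w^0\in W$, let
$$W/w^0=\{w\geq0:\ w^0+w\in W\}.$$
If this set is not $\{0\}$, we delete the coordinates that vanish on it and regard it as a resource polytope.

\begin{theorem}\label{thm:residual}
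For a resource polytope $W$, the following are equivalent:
\begin{itemize}
\item[(a)] $\gamma_1(W/w^0)=1$ for every $w^0\in W$ with $W/w^0\neq\{0\}$;
\item[(b)] $W$ is polybasic;
\item[(c)] $h$ is submodular on $\R^m_+$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a). Let $[v,v']$ be an edge of $W$, and take $w^0=v\wedge v'$. The segment $[v-w^0,v'-w^0]$ is a face of the translate $W-w^0$ and lies in its subset $W/w^0$. So it is an edge of $W/w^0$. Its endpoints have disjoint supports, and by Theorem~\ref{thm:edges} each support has at most one element. This proves (b).

Lemma~\ref{lem:submod} shows that (b) implies (c). Assume (c). By linear programming duality, the support function of $W/w^0$ at $d\geq0$ is
$$\min_{e\geq d}\ h(e)-e^Tw^0.$$
It is submodular, because $e\geq d$ and $e'\geq d'$ imply $e\vee e'\geq d\vee d'$ and $e\wedge e'\geq d\wedge d'$. The argument at the start of the proof of Corollary~\ref{cor:matroid} now gives (a).
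\end{proof}

\subsection{Several families of constraints}

Failure occurs in very small problems, even with $K=\Sigma=I$. Take a $2\times2$ layout in which each row and each column may receive total weight at most one. In $\R^2$, let
$$a_{11}=\alpha\ee_1,\quad a_{22}=\alpha\ee_2,\quad a_{12}=\sqrt2\,\alpha\ee_1,\quad a_{21}=\sqrt2\,\alpha\ee_2 .$$
Start from zero and update the two diagonal points first. This gives $x_{ii}=a_{ii}/(1+\alpha^2)$ and $y_{ij}=a_{ij}/(1+\alpha^2)$. So $d$ is twice as large off the diagonal as on it. Opening one off-diagonal point takes weight from both diagonal points and gains nothing, and by Lemma~\ref{lem:stat} the algorithm has stopped. Comparison with the antidiagonal design shows that the efficiency is at most $(1+\alpha^2)/(1+2\alpha^2)$, which tends to $1/2$.

The next result gives the exact extent of this loss, and shows how much can be recovered by changing several columns together. The same ratio is known for integer local search in weighted set packing \cite{AH98} and matroid intersection \cite{LSV10}. Our extremal example is a large-girth construction of the kind used in that literature. The guarantee concerns fractional points and polybasic sets, and we prove it by duality.

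\begin{theorem}\label{thm:inter}
Let $p\geq2$ and $q\geq1$. If $W$ is an intersection of $p$ polybasic resource polytopes, then
$$\gamma_q(W)\geq\frac1{p-1+1/q}.$$
For all such $p$ and $q$, equality holds for some $W$ defined by marginal constraints on $p$ factors.
\end{theorem}
\begin{proof}
Let $(w,d)$ be $q$-locally optimal and $S=\supp w$. Let $h_l$ and $N_l=N_l(w)$ be the support function and the cone of Lemma~\ref{lem:submod} for the $l$th polytope. Below, $T$ ranges over subsets of $[m]$ of size at most $q$.

By linear programming duality, $d_{S\cup T}=\sum_{l=1}^pd^{l,T}$ with $d^{l,T}\geq0$ and
$$\sum_lh_l(d^{l,T})=h(d_{S\cup T})=\sum_lw^Td^{l,T}.$$
Hence $d^{l,T}\in N_l$. For $l\geq3$ put $\bar d^{\,l}=\bigvee_Td^{l,T}$, so that $\bar d^{\,l}\in N_l$ and $\bar d^{\,l}\leq d$. Set $d'=d-\sum_{l\geq3}\bar d^{\,l}$ and
$$\Lambda_T=\{(\lambda,\mu)\in N_1\times N_2:\ \lambda+\mu\leq d,\ \ \lambda_i+\mu_i\geq d'_i\text{ for }i\in T\}.$$
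This set is compact and contains $(d^{1,T},d^{2,T})$. If it contains $(\lambda,\mu)$ and $(\lambda',\mu')$, it contains $(\lambda\wedge\lambda',\mu\vee\mu')$. Indeed, each coordinate of the new sum lies between the corresponding coordinates of the two old sums. So $\Lambda_T$ has an element $(\lambda(T),\mu(T))$ whose first component is least and whose second is greatest. As $T$ grows, $\Lambda_T$ shrinks, so $\lambda(T)$ increases and $\mu(T)$ decreases.

For $0\leq t\leq q$, define
$$\lambda^t=\bigvee_{|T|\leq t}\lambda(T)\in N_1,\qquad \mu^t=\bigwedge_{|T|\leq t}\mu(T)\in N_2 .$$
Then $\lambda^t+\mu^t\leq d$. Let $t<q$ and $j\in[m]$, and choose $T$ with $|T|\leq t$ and $\mu^t_j=\mu_j(T)$. We get
$$\mu^t_j\geq\mu_j(T\cup\{j\})\geq d'_j-\lambda_j(T\cup\{j\})\geq d'_j-\lambda^{t+1}_j .$$
Thus $d\leq\lambda^{t+1}+\mu^t+\sum_{l\geq3}\bar d^{\,l}$. Each of these $p$ vectors is maximized over $W$ at $w$, so
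$$h(d)\leq w^T\Big(\lambda^{t+1}+\mu^t+\sum_{l\geq3}\bar d^{\,l}\Big)\leq(p-1)\,d^Tw+w^T(\lambda^{t+1}-\lambda^t).$$
Average over $t=0,\dots,q-1$ and use $\lambda^q-\lambda^0\leq d$. This gives $h(d)\leq\vartheta\,d^Tw$ with $\vartheta=p-1+1/q$.

For equality, take a $p$-regular bipartite graph of girth greater than $2q$, with sides $L$ and $R$. The bipartite double cover of a $p$-regular graph of large girth \cite{ES63} will do. The vertices are the design points, and each edge $ij$ imposes $w_i+w_j\leq1$. The edges split into $p$ perfect matchings. Each matching is a factor whose levels are its edges, and it defines a partition matroid.

Let $w=\mathbf 1_L$ and $d=\mathbf 1_L+\vartheta\mathbf 1_R$. Since the graph is bipartite, the vertices of $W$ are its stable sets. If $T\subseteq R$ and $1\leq|T|\leq q$, the $p|T|$ edges meeting $T$ form a forest. So $T$ has at least $(p-1)|T|+1\geq\vartheta|T|$ neighbors, and a stable set meeting $R$ in $T$ has value at most $|L|$. Hence $(w,d)$ is $q$-locally optimal, while $h(d)\geq\vartheta|R|=\vartheta\,d^Tw$.
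\end{proof}

\section{Speed of convergence}\label{sec:rate}

We measure the difficulty of a model by the signal-to-noise ratio
$$\kappa:=h(\|a_1\|^2,\dots,\|a_m\|^2).$$
On the simplex and in the original units, $\kappa=\max_ia_i^T\Sigma a_i/\sigma_N^2$.

\subsection{A rate for polybasic constraints}

The usual analysis of a pass assembles a subgradient of the penalty from the optimality conditions of the $m$ updates. Here these conditions hold at different points, and the penalty is not separable. The monotonicity in Lemma~\ref{lem:mono} lets us bound the resulting error by the variation of the value of $g$ during the pass.

\begin{theorem}\label{thm:rate}
Let $W$ be polybasic, let the algorithm start at zero, and let $\eps>0$ and
$$k\geq64\,m(1+\kappa)\Big(\frac1\eps+\log\frac\kappa\eps\Big).$$
\begin{itemize}
\item[(i)] After $k$ passes in arbitrary orders, $\Phi(w(X_k))\leq F(X_k)\leq(1+\eps)\rho$.
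\item[(ii)] After $k$ single updates of independent, uniformly chosen columns, the same bound holds in expectation.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Consider one pass, and number the columns in the order of their updates. Let $X^0,\dots,X^m=X$ be the successive iterates, and let $\Delta_j$ be the move of column $j$. Write
$$\xi^j=|X^j|,\quad \xi=\xi^m,\quad u^j=u(\xi^j),\quad G_j=g(X^j),\quad\Omega_j=\sqrt{G_j}.$$
The vectors $\xi^{j-1}$ and $\xi^j$ differ in at most one coordinate. So at each step, $\xi^j$, $u^j$ and $G_j$ are either all nondecreasing or all nonincreasing. Let $V_+$ and $V_-$ be the total increase and the total decrease of $G_j$ during the pass.

Since column $j$ is optimal at $X^j$, there is $2Z^j\in\partial g(X^j)$ such that $Z^j$ and $Y(X^j)$ have the same $j$th column. Call it $z_j$, and put $Z=[z_1,\dots,z_m]$. Column $j$ does not change later in the pass, so Lemma~\ref{lem:mono} gives $\|z_j\|\leq u^j_j$ and $\ip{z_j}{x_j}=u^j_j\xi_j$. We claim that
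\begin{equation}\label{eq:two}
H(|Z|)\leq G_m+V_-,\qquad \ip ZX\geq G_m-V_+ .
\end{equation}

For the first inequality, let $\bar u^j=u^j\vee\dots\vee u^m$. At a nondecreasing step, $\bar u^{j-1}=\bar u^j$. At a nonincreasing step, $\bar u^j\wedge u^{j-1}\geq u^j$, so submodularity gives
$$H(\bar u^{j-1})-H(\bar u^j)\leq H(u^{j-1})-H(\bar u^j\wedge u^{j-1})\leq G_{j-1}-G_j .$$
Summing over $j$ and using $|Z|\leq\bar u^0$ proves it. For the second inequality, write
$$G_m-\ip ZX=\sum_i(u^m_i-u^i_i)\xi_i=\sum_j\sum_{i<j}(u^j_i-u^{j-1}_i)\,\xi^{j-1}_i .$$
The inner sum is nonpositive at a nonincreasing step. At a nondecreasing step it is at most $(u^j)^T\xi^j-(u^{j-1})^T\xi^{j-1}=G_j-G_{j-1}$. This proves \eqref{eq:two}.

Let $X^*$ minimize $F$, and let $Y=Y(X)$. By \eqref{eq:dual} and \eqref{eq:two},
$$g(X^*)\geq g(X)+2\ip Z{X^*-X}-2V_+-V_-.$$
Together with the convexity of $f$, this yields
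$$F(X)-\rho\leq2(V_++V_-)+2\ip{Y-Z}{X^*-X}.$$
We have $y_i-z_i=-\sum_{j>i}(a_j^Ta_i)\Delta_j$, so $\Omega^*(Y-Z)\leq\sqrt\kappa\sum_j\|a_j\|\|\Delta_j\|$. Moreover, $\Omega(X^*)$ and all the $\Omega_j$ are at most $\sqrt{F(X^0)}$. Therefore
\begin{equation}\label{eq:gap}
F(X)-\rho\leq4\sqrt{F(X^0)}\ \sum_j\Big(|\Omega_j-\Omega_{j-1}|+\sqrt\kappa\,\|a_j\|\|\Delta_j\|\Big).
\end{equation}

We next bound the decrease of $F$. We have
$$f(X^{j-1})-f(X^j)=2\ip{z_j}{\Delta_j}+\|a_j\|^2\|\Delta_j\|^2.$$
By Lemma~\ref{lem:dual}, $\ip{z_j}{\Delta_j}=\ip{Z^j}{X^j-X^{j-1}}\geq\Omega_j^2-\Omega_j\Omega_{j-1}$. Hence
$$F(X^{j-1})-F(X^j)\geq(\Omega_j-\Omega_{j-1})^2+\|a_j\|^2\|\Delta_j\|^2 .$$
Put $e_k=F(X_k)/\rho-1$ and $M=16m(1+\kappa)$. The Cauchy--Schwarz inequality in \eqref{eq:gap} gives $e_{k+1}^2\leq M(1+e_k)(e_k-e_{k+1})$. Distinguishing whether or not $e_{k+1}\geq e_k/2$, we obtain
\begin{equation}\label{eq:rec}
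e_k-e_{k+1}\geq\frac{e_k^2}{4M(1+e_k)} .
\end{equation}
The function $\psi(e)=1/e-\log e$ is convex, with derivative $-(1+e)/e^2$. So $\psi(e_k)$ increases by at least $1/(4M)$ per pass, as long as the errors are positive. Finally, $I+\sum_iw_ia_ia_i^T\preceq(1+\kappa)I$ on $W$, which gives $e_0\leq\kappa$ and $\psi(e_0)\geq-\log\kappa$. For the stated $k$ we get $e_k\leq\eps$.

(ii) Fix $X$ and $0\leq t\leq1/2$, and let $\xi=|X|$ and $\xi^*=|X^*|$. Let $X^{[i]}$ be obtained from $X$ by replacing $x_i$ with $(1-t)x_i+tx^*_i$. By monotonicity and convexity of $G$,
$$g(X^{[i]})\leq\tfrac12G(\xi+2t\xi^*_i\ee_i)+\tfrac12G(\xi-2t\xi_i\ee_i).$$
For a supermodular function and increments of a common sign, the sum of the coordinatewise changes is at most the joint change. Thus
\begin{align*}
\sum_i\big(g(X^{[i]})-g(X)\big)&\leq\tfrac12G(\xi+2t\xi^*)+\tfrac12G((1-2t)\xi)-G(\xi)\\
&\leq t\big(g(X^*)-g(X)\big)+4t^2F(X),
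\end{align*}
where the last step uses the triangle inequality for $\Omega$. Since $\sum_i\|a_i\|\|x^*_i-x_i\|\leq\sqrt\kappa\,\Omega(X^*-X)$, we also have
$$\sum_i\big(f(X^{[i]})-f(X)\big)\leq t\big(f(X^*)-f(X)\big)+4\kappa t^2F(X).$$
An exact update of column $i$ does at least as well as $X^{[i]}$. So the expected relative error $e_k$ after $k$ updates satisfies
$$m(e_k-e_{k+1})\geq te_k-4t^2(1+\kappa)(1+e_k).$$
The choice $t=e_k/(8(1+\kappa)(1+e_k))$ gives \eqref{eq:rec}, and we conclude as before.
\end{proof}

\subsection{Slow instances}

We first check that the Cartesian product property alone gives no rate in terms of $m$ and $\kappa$.

\begin{proposition}
Let $n=1$, $K=a_1=a_2=a_3=1$, and
$$W^\delta=\{w\geq0:\ w_1+w_2\leq1,\ w_1+w_3\leq1+\delta\}.$$
For $0<\delta\leq1$, we have $\gamma_1(W^\delta)=1$ and $\kappa\leq3$. Yet for each fixed $k\geq1$, the efficiency after $k$ passes from zero in the order $1,2,3$ tends to $2/3$ as $\delta\to0$.
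\end{proposition}
\begin{proof}
For $\delta>0$ the polytope is simple, so Theorem~\ref{thm:edges} applies. Also $\kappa=2+\delta$ and $\rho=1/(3+\delta)$. For $\delta=0$, the first update gives $(\frac12,0,0)$, which is $1$-stationary by Lemma~\ref{lem:stat}. The penalties satisfy $g_0/(1+\delta)\leq g_\delta\leq g_0$. The iterates are bounded and block minimizers are unique, so by induction on the updates, $X_k\to(\frac12,0,0)$ as $\delta\to0$. Then $w_1(X_k)\geq x_1^2/g_\delta(X_k)\to1$. Hence $w(X_k)\to\ee_1$ and $\Phi(w(X_k))\to\frac12$.
\end{proof}

Our last result concerns the original algorithm of \cite{SP19}. It shows that Theorem~\ref{thm:rate}(i) is sharp up to an absolute constant for $m\geq6$, $\kappa\geq2$ and $\eps\leq\min(\eps_0,1/\log\kappa)$. As in the example of Sun and Ye \cite{SY21}, the Hessian is close to a multiple of the all-ones matrix. The additional difficulty is to keep the iterates away from the kinks of the penalty when starting from zero. We use one mode to spread mass over all design points, and a second mode that rotates with almost no damping.

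\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\eps_0>0$ with the following property. Let $W$ be the simplex, $m\geq6$, $\lambda\geq2$ and $0<\eps\leq\eps_0$. There is a model with $n=4$, $r=1$ and $\kappa\leq\lambda$ for which cyclic ABCD started at zero satisfies
$$\Phi(w(X_k))>(1+\eps)\rho\qquad\text{for all }1\leq k\leq c_0\,m\lambda/\eps .$$
\end{theorem}

\begin{proof}
All constants in $O(\cdot)$ are absolute. Put $c=10^{-3}$, $\delta=128\eps/c^2$ and $\eta=\delta/\lambda$. By the choice of $\eps_0$, we may assume that $\delta$ and $\eta$ are below any prescribed absolute constant. Let $L=m-1$, and visit the points in the order $0,1,\dots,L$.

\emph{The model.} Identify $\mathbb C$ with $\R^2$. Let $\omega=e^{2\pi\mathrm i/L}$ and $\zeta_j=\omega^j-\omega^{2j}$. For $\nu$ in the unit disc of $\R^2$ and $\mu\in\R^3$, both chosen below, set
$$p_j=\Big(\frac jL+\nu^T\zeta_j,\ \zeta_j\Big)\in\R^3,\quad a_j=\big(\sqrt{\lambda-1},\ \sqrt\delta\,p_j\big),\quad K=\Big(\frac\lambda{\sqrt{\lambda-1}},\ \sqrt\delta\,\mu\Big).$$
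Then $p_0=0$, $p_L=\ee_1$, $\|p_j\|=O(1)$ and $\|p_j-p_{j-1}\|=O(1/L)$. In particular, $\kappa\leq\lambda$. Write
$$s=\sum_jx_j,\qquad z=\mu-\sum_jx_jp_j,\qquad Q(x)=(s-1)^2+\eta\|z\|^2 .$$
Expanding the squares gives $f(x)+s^2=\rho_0+\lambda Q(x)$, where $\rho_0=\lambda/(\lambda-1)\leq2$. So $F\geq\rho_0+\lambda Q$, with equality when $x\geq0$. We study exact coordinate descent on $Q$. If its iterates are nonnegative, they are also those of ABCD.

\emph{One round.} The first update gives $x_0=1$ and $z=\mu$. Group the later updates into rounds $1,\dots,L,0$. After an update of $x_j$ we have $s-1=\eta\,p_j^Tz$. So, in terms of the current $z$, the move of $x_j$ for $j\geq1$ is
$$\Delta_j=\frac{\eta\,(p_j-p_{j-1})^Tz}{1+\eta\|p_j\|^2}.$$
This move multiplies $z$ by a matrix $I+O(\eta/L)$. The update of $x_0$ restores $s=1$ and leaves $z$ unchanged. Consequently, a round that starts at $z$ has moves $\Delta_j=\eta\,\ell_j^Tz$ and ends at $Rz$, where
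$$\ell_j=p_j-p_{j-1}+O(\eta/L),\qquad R=I-\eta D,\qquad D=\sum_{j=1}^Lp_j\ell_j^T .$$
These quantities are continuous in $\nu$ and do not depend on $\mu$. Since $Q=\eta\|z\|^2$ between rounds and $Q$ never increases, whatever $\mu$ is, we have $\|R\|\leq1$.

\emph{Separating the two modes.} We have $\sum_{j=1}^L\zeta_j=0$, and summation by parts gives $\sum_{j=1}^Lj(\zeta_j-\zeta_{j-1})=0$. Let $J=\sum_{j=1}^L\zeta_j(\zeta_j-\zeta_{j-1})^T$. Since $L\geq5$, the sums $\sum_j\omega^{lj}$ vanish for $1\leq l\leq4$. It follows that $J$ is the matrix of multiplication by
$$\beta=\tfrac L2(2-\omega-\omega^2),\qquad\text{and}\qquad|\beta|\leq3\pi,\quad|\operatorname{Im}\beta|\geq\tfrac L2\sin\tfrac{2\pi}L\geq2 .$$
Therefore
$$D=\begin{pmatrix}\frac{L+1}{2L}+\nu^TJ\nu&\nu^TJ\\ J\nu&J\end{pmatrix}+O(\eta).$$
The upper right block of $D$ has the form $\nu^TJ+\eta\,\chi(\nu)^T$, with $\chi$ continuous and $O(1)$. By Brouwer's theorem, the map $\nu\mapsto-\eta J^{-T}\chi(\nu)$ has a fixed point in the unit disc. Choose this $\nu$. Then $\nu=O(\eta)$ and
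$$D=\begin{pmatrix}\alpha&0\\O(\eta)&D'\end{pmatrix},\qquad 0.4\leq\alpha\leq1,\qquad D'=J+O(\eta).$$
Both $D'$ and $D'-\alpha I$ have inverses of norm at most one. The plane $E=\{0\}\times\R^2$ is invariant under $R$, and $D$ has an eigenvector $v=\ee_1+O(\eta)$ with eigenvalue $\alpha$. We take $\mu=\frac14v+c\,\ee_2$.

\emph{The iterates are nonnegative.} After $k$ rounds, $x_j=\ell_j^T(\frac14\tau_kv+c\,t_k)$ for $j\geq1$, where
$$\tau_k=\frac{1-(1-\eta\alpha)^k}\alpha,\qquad t_k=\eta\sum_{l<k}R^l\ee_2\in E .$$
We have $\frac12\min(\eta k,1)\leq\tau_k\leq2.5$. Since $Dt_k=(I-R^k)\ee_2$, we also have $\|t_k\|\leq\min(\eta k,2)\leq4\tau_k$. Next, $L\,\ell_j^Tv=1+O(\eta)$. The bound $|\zeta_j-\zeta_{j-1}|\leq6\pi/L$ gives $L|\ell_j^Tt_k|\leq20\|t_k\|$. Hence
$$\big|Lx_j-\tfrac14\tau_k\big|\leq(80c+O(\eta))\,\tau_k\leq0.1\,\tau_k .$$
So $0\leq x_j\leq7/(8L)$ for $j\geq1$, and $x_0=1-\sum_{j\geq1}x_j\geq1/8$. Each coordinate changes once per round, so all intermediate iterates are nonnegative too. The averages of the iterates over the ends of the rounds are nonnegative and have $s=1$. Their $z$ tends to zero, because $\tau_k$ and $t_k$ are bounded. This shows that $\rho=\rho_0$.

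\emph{The second mode decays slowly.} Consider a round that starts at some $z\in E$. Its last move is $\Delta_0=-\eta\,p_L^TRz=0$, because $p_L=\ee_1$ and $Rz\in E$. The decrease of $Q$ during this round is thus
$$\eta\|z\|^2-\eta\|Rz\|^2=\sum_{j=1}^L(1+\eta\|p_j\|^2)\Delta_j^2=O(\eta^2/L)\,\|z\|^2 .$$
So there is an absolute constant $c_1>0$ such that $\|R^k\ee_2\|\geq\frac12$ for $k\leq c_1L/\eta$. At the end of pass $k$ we have
$$z=R^k\mu=\tfrac14(1-\eta\alpha)^kv+c\,R^k\ee_2.$$
For these $k$, the projection of $z$ on $E$ has norm at least $c/2-O(\eta)\geq c/4$. Hence $F(X_k)\geq\rho+c^2\delta/16$.

It remains to pass from $F$ to the design. At $X_k$ the last updated coordinate is $x_L$, so for $j\in\supp X_k$,
$$\frac{x_j}{w_j}-y_j=\frac\lambda2\,\partial_jQ=\delta\,(p_L-p_j)^Tz=O(\delta).$$
By \eqref{eq:sandwich},
$$\Phi(w(X_k))\geq\rho+\frac{c^2\delta}{16}-O(\delta^2)\geq\rho+\frac{c^2\delta}{32}=\rho+4\eps>(1+\eps)\rho .$$
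This holds for $1\leq k\leq c_1L\lambda/\delta$, which proves the theorem.
\end{proof}

\section{Conclusion}

The group lasso formulation of Bayes $A_K$-optimal design extends to all resource constraints, but the convergence of ABCD does not. Its worst-case efficiency is a locality gap of the constraint polytope. It solves all models for a $0/1$ resource polytope exactly in the matroid case. It keeps doing so after any part of the resources has been spent exactly in the polybasic case, where it also has a uniform $O(1/k)$ rate. On the simplex, the cyclic order can require of the order of $m$ times more updates than independent sampling.

Our lower bound on the rate concerns a fixed order. We have not determined the best rate for random permutations under polybasic constraints. It would also be useful to know for which polymatroids a pass can be carried out in about $rnm$ operations, as it can on the simplex.

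\end{document}
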